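# The Oracle Complexity of Instance-Dependent Contextual Bandits: A Tight Tradeoff Between Regret and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmically many calls to a regression oracle suffice for the minimax regret $\sqrt{AT}$ in contextual bandits. A gap between actions can make logarithmic regret possible, but the known general-purpose algorithms for this case call the oracle in every round. Foster, Rakhlin, Simchi-Levi and Xu (2020) asked whether $\mathrm{polylog}(T)$ calls are enough, and whether an online regression oracle is enough. We show that neither is, and we determine the tradeoff. For classes of small star number or eluder dimension and a constant gap, the optimal regret with $Q\le T/A$ calls is $\widetilde\Theta(\sqrt{AT/Q})$. The upper bound is attained by an ensemble of randomly perturbed least squares fits. The lower bound holds for empirical risk minimization with any convex loss. We also give classes on which logarithmic regret is statistically possible, yet no polynomial number of regression calls improves on the minimax rate by more than logarithmic factors. With a classification oracle, $\mathrm{polylog}(T)$ calls suffice whenever the policy star number is small.

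## 1 Introduction

How much supervised learning must a contextual bandit algorithm perform before it can stop exploring?

For worst-case regret, very little is needed. FALCON (Simchi-Levi and Xu, 2022) attains the minimax rate $\widetilde O(\sqrt{AT\log|\mathcal F|})$ with $O(\log T)$ least squares fits over the value function class $\mathcal F$. SquareCB (Foster and Rakhlin, 2020) attains it with one pass of an online regression algorithm.

Foster, Rakhlin, Simchi-Levi and Xu (2020), henceforth FRSX, developed the instance-dependent theory. Their algorithm AdaCB has regret $\widetilde O(\theta A\log|\mathcal F|/\Delta)$, where $\Delta$ is the gap and $\theta$ is a disagreement coefficient. It uses $\widetilde O(AT)$ oracle calls for convex classes and $\widetilde O(AT^3)$ for general ones. We address three questions about this cost. The first two are open problems from their paper.

1. Can the number of calls be brought down to $\mathrm{polylog}(T)$? If not, what regret does a given budget allow?
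2. Can an online regression oracle deliver instance-dependent regret?
3. When logarithmic regret is statistically possible, can it always be attained with polynomially many regression calls?

### 1.1 Overview of Results

**Setup.** In round $t\le T$, the learner sees a context $x_t$ drawn i.i.d. from a distribution $\mathcal D$ on a countable set $\mathcal X$. It selects one of $A$ actions and receives a reward in $[0,1]$ with mean $f^\star(x_t,a_t)$. The function $f^\star$ belongs to a finite class $\mathcal F$ of $[0,1]$-valued functions. Regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_a f^\star(x_t,a)-f^\star(x_t,a_t)\Big).$$
A function has *gap* $\Delta$ if every suboptimal action is worse than optimal by at least $\Delta$. We write $\Pi$ for the class of greedy policies of $\mathcal F$, and $\pi^\star$ for the greedy policy of $f^\star$.

**Oracles.** The learner accesses $\mathcal F$ only through an oracle. Write $z=(x,a)$.

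- A *convex regression oracle* takes pairs $z_i$ and convex functions $\ell_i:[0,1]\to\mathbb R$, and returns a minimizer of $\sum_i\ell_i(f(z_i))$ over $\mathcal F$.
- The *weighted least squares oracle* of FRSX is the case $\ell_i(y)=w_i(y-y_i)^2$ with $w_i\ge0$.
- A *classification oracle* takes contexts $x_i$ and cost vectors $c_i$, and minimizes $\sum_i c_i(\pi(x_i))$ over $\Pi$.

Inputs may be synthetic and of any size. Returned functions may be evaluated anywhere at no cost.

**Complexity measures.** We use the definitions of FRSX. A *star* with center $f_0\in\mathcal F$ and scale $\alpha$ consists of pairs $z_1,\dots,z_k$ and functions $f_1,\dots,f_k\in\mathcal F$ such that, for every $i$,
$$|f_i-f_0|(z_i)>\alpha,\qquad \sum_{j\ne i}(f_i-f_0)^2(z_j)\le\alpha^2 .$$
Let $\mathfrak s(\mathcal F)$ be the length of the longest star over all centers and all scales $\alpha>1/T$. Replacing $j\ne i$ by $j<i$ gives the eluder dimension (Russo and Van Roy, 2013), which is at least as large.

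A *policy star* with center $\pi_0\in\Pi$ consists of contexts $x_i$ and policies $\pi_i\in\Pi$ such that $\pi_i$ differs from $\pi_0$ at $x_i$ and at no other $x_j$. The *policy star number* is the length of the longest one.

The disagreement coefficients are
$$\theta^{\rm pol}=\sup_{\varepsilon>0}\frac1\varepsilon\,\mathbb P\big(\exists\pi\in\Pi:\ \pi(x)\ne\pi^\star(x),\ \mathcal D(\pi\ne\pi^\star)\le\varepsilon\big),$$
$$\theta^{\rm val}(\alpha_0)=\sup_{\alpha>\alpha_0,\ \varepsilon>0,\ \nu}\frac{\alpha^2}{\varepsilon^2}\,\nu\big(\exists f\in\mathcal F:\ |f-f^\star|(z)>\alpha,\ \|f-f^\star\|_\nu\le\varepsilon\big),$$
where $\nu$ ranges over distributions on pairs with context marginal $\mathcal D$.

Our main result answers the first question.

**Theorems 2.1 and 2.2 (informal).** *Over classes with $\log|\mathcal F|$ and $\mathfrak s(\mathcal F)$ polylogarithmic in $T$, and instances with constant gap, the optimal regret with $Q$ regression calls is*
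$$\widetilde\Theta\big(\sqrt{AT/Q}\big)\qquad\text{for }\ \mathrm{polylog}(T)\le Q\le T/A .$$

For a fixed number of actions, polylogarithmic regret therefore takes $\widetilde\Theta(T)$ calls. With the budget of FALCON, the gap is worth at most logarithmic factors.

The other two questions also have negative answers.

**Theorem 2.4 and Proposition 2.5 (informal).** *There are classes with $\log|\mathcal F|=O(\log^2T)$ that admit regret $O(\log T)$, but on which polynomially many regression calls leave regret $\widetilde\Omega(\sqrt{AT})$. With an online regression oracle, the regret can be $\Omega(\sqrt T)$ even when $|\mathcal F|=2$.*

The need for many calls is specific to regression. Theorem 2.6 shows that a classification oracle gives polylogarithmic regret with polylogarithmically many calls when the policy star number is small.

### 1.2 Additional Notation and Organization

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides $\mathrm{polylog}(T)$ factors, and $c,C$ denote positive absolute constants. We write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Section 2 presents the algorithm and the formal statements. Section 3 discusses what remains open. The appendices contain the proofs.

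## 2 Contextual Bandits with a Budget of Oracle Calls

### 2.1 The Algorithm

AdaCB asks the oracle, one context at a time, whether the optimal action is still in doubt. Algorithm 1 asks about $g$ pairs at once. It perturbs their labels by random signs and refits. The settled pairs nearly cancel, so a single unsettled pair can move the fit. The refitted functions are then used to recognize unsettled contexts in later rounds, with no further calls.

---

**Algorithm 1: ProbeCB**

**Input:** $T$, $Q$, $\Delta\in(0,1]$, the size $|\mathcal F|$, and $s\ge\max\{1,\mathfrak s(\mathcal F)\}$.

**Parameters:**
$$J=\lceil\log_2T\rceil,\quad \Lambda=\log(16|\mathcal F|T),\quad q=\lfloor Q/J^2\rfloor-1,\quad g=A+\lceil\sqrt{AT/q}\rceil,$$
$$w=\frac{32\Lambda}{\Delta},\qquad u=\frac{\Delta}{256\Lambda\sqrt s},\qquad m=\Big\lceil\frac{104\,g\,s\,w\Lambda}{u^2}\Big\rceil .$$

Play arbitrarily in round 1. For $n=1,2,4,\dots$, run a fresh epoch on rounds $n+1,\dots,2n$. From $x_1,\dots,x_n$ form $J$ disjoint *pools*, each of $n'=\min\{\lfloor n/J\rfloor,gq\}$ contexts. Set $\mathcal X_1=\mathcal X$. For levels $j=1,\dots,J$, as long as the epoch lasts:

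1. **Explore.** Play uniformly on $\mathcal X_j$ and play the committed action elsewhere, until $m$ examples $(z_i,r_i)$ have been collected on $\mathcal X_j$.

2. **Fit.** Compute $\hat f\in\arg\min_f\sum_{i\le m}(f(z_i)-r_i)^2$.

3. **Probe.** Take the contexts of pool $j$ that lie in $\mathcal X_j$. Give each an independent uniform action and an independent uniform sign. Divide them into groups of size $g$ and discard the remainder. For each group $(z'_l,\xi_l)_{l\le g}$ compute
$$\tilde f\in\arg\min_{f\in\mathcal F}\ \sum_{i\le m}(f-\hat f)^2(z_i)+w\sum_{l\le g}\big(f(z'_l)-\hat f(z'_l)-\xi_l\big)^2. \tag{1}$$
Keep $\tilde f$ if $\sum_i(\tilde f-\hat f)^2(z_i)\le3w\Lambda$.

4. **Commit.** *Flag* $z$ if $|\tilde f-\hat f|(z)>2u$ for some $\tilde f$ kept at this level. Let $\mathcal X_{j+1}$ be the contexts in $\mathcal X_j$ with a flagged action. On $\mathcal X_j\setminus\mathcal X_{j+1}$, commit to the greedy action of $\hat f$.

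After level $J$, play uniformly on $\mathcal X_{J+1}$ and play the committed action elsewhere.

---

### 2.2 The Tradeoff Between Regret and Calls

**Theorem 2.1.** *Let $T\ge2$ and $Q\ge2J^2$. Algorithm 1 makes at most $Q$ weighted least squares calls. On every instance, the expected number of rounds in which its action is suboptimal by $\Delta$ or more is*
$$\widetilde O\Big(\frac{s^2\log^4(2|\mathcal F|)}{\Delta^3}\Big)\cdot\Big(A+\sqrt{\frac{AT}{Q}}\Big).$$
*If $f^\star$ has gap $\Delta$, the same expression bounds $\mathbb E[\mathrm{Reg}_T]$.*

For example, with the other parameters fixed, $\sqrt T$ calls give regret $\widetilde O(T^{1/4})$. With $T$ calls the regret is polylogarithmic, and $\mathcal F$ need not be convex.

**Optimality.** The dependence on $T$ and $Q$ cannot be improved.

**Theorem 2.2.** *Let $2\le A\le T$ and $Q\ge1$. For every learner making at most $Q$ convex regression calls, there are a class $\mathcal F$, an exact oracle for it, and a realizable instance such that:*

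- *$\log|\mathcal F|=O(\log T)$, and the eluder dimension is $O(\log T)$ at every center and scale;*
- *every $f\in\mathcal F$ has gap $1/16$, and $|\Pi|\le2$, so that $\theta^{\rm pol}\le1$;*
- *$\displaystyle\mathbb E[\mathrm{Reg}_T]\ge c\sqrt{\frac{AT}{Q\log(2Q)}}-1$.*

The learner in this theorem may know $\mathcal D$ and all but one member of $\mathcal F$, and may use unlimited computation between calls. For $A=2$, AdaCB has polylogarithmic regret on these instances. Any algorithm with the guarantee of AdaCB must therefore make $\widetilde\Omega(T)$ calls. The regret lower bound also holds when the oracle optimizes over the convex hull of $\mathcal F$ (Remark C.4).

Theorem 2.1 uses the star number at scales somewhat below the gap. If only the coefficients in the guarantees for AdaCB are bounded, the tradeoff is worse.

**Proposition 2.3.** *For every learner making at most $Q\le T$ convex regression calls, there are a two-action class with $\log|\mathcal F|=O(\log T)$, an exact oracle, and an instance with gap $\Delta=1/8$, such that $\theta^{\rm pol}\le1$, $\theta^{\rm val}(\Delta/2)\le1$, and*
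$$\mathbb E[\mathrm{Reg}_T]\ge \frac{cT}{Q+\sqrt T}-1 .$$

### 2.3 A Gap Between Statistical and Oracle Complexity

Policies that differ from $\pi^\star$ on negligible sets can make the disagreement coefficient large. A learner who knows the class can ignore such policies. A regression-based learner cannot, because they can conceal a policy that matters.

**Theorem 2.4.** *Let $2\le A\le T$ and $Q\ge1$. There are a distribution $\mathcal D$ and a family of classes with exact oracles, each class having $\log|\mathcal F|=O(\log(2Q)\log T)$ and gap $1/16$, such that:*

1. *For each class, a learner who knows it has expected regret $O(\log T)$ for every $f^\star\in\mathcal F$. So does a learner who makes one classification call.*
2. *Every learner making at most $Q$ convex regression calls has expected regret at least $c\sqrt{AT/\log(2Q)}-1$ for some class in the family and some $f^\star$ in that class.*

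### 2.4 Other Oracles

An *online regression oracle* (Foster and Rakhlin, 2020) predicts labels sequentially. On every sequence, its square loss exceeds that of the best $f\in\mathcal F$ by at most $\mathrm{Reg}_{\rm Sq}$. Its predictions need not come from $\mathcal F$.

**Proposition 2.5.** *For every learner that accesses $\mathcal F$ only through copies of an online regression oracle, there are a two-action class with $|\mathcal F|=2$ and gap $1/8$, an oracle with $\mathrm{Reg}_{\rm Sq}=O(\log T)$, and an instance with $\mathbb E[\mathrm{Reg}_T]\ge c\sqrt T-1$.*

The contexts here are i.i.d., so the conclusion also covers the adversarial contexts for which FRSX posed the question.

**Theorem 2.6.** *Suppose optimal actions are unique, the gap is $\Delta$, and the policy star number is at most $s$, where $s\ge1$. Given $s$ and $\Delta$, there is an algorithm with expected regret $\widetilde O(sA\log(2|\Pi|)/\Delta^2)$ that makes $\widetilde O(s)$ classification calls.*

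The two-action classes of Theorem 2.2 have policy star number at most 1. On these classes, polylogarithmic regret takes $\widetilde\Theta(T)$ regression calls but only $\mathrm{polylog}(T)$ classification calls.

### 2.5 Discussion

**Proof techniques.** Both bounds come from one calculation, which we sketch for $A=2$. A learner with regret $R$ explores about $R$ times, so it knows the suboptimal rewards to accuracy $R^{-1/2}$. It must also locate any region of mass $R/T$ on which its policy may be wrong. Errors of size $R^{-1/2}$ with random signs add up to a constant over $R$ contexts. One call can therefore screen about $R$ contexts, and screening $T/R$ contexts takes $T/R^2$ calls.

For the upper bound, the refitted functions must also flag contexts that were never probed. The star number guarantees this. For the lower bound, we must rule out all other uses of the oracle. Convexity reduces every query to a linear one, and a comparison of Rademacher sums handles every linear query.

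**Related work.** The closest work is FRSX, which builds on the per-context confidence computations of Foster et al. (2018). Sekhari et al. (2023) obtain margin-dependent guarantees for selective sampling from online regression, but also optimize over the class to compute widths. Qin and Zhang (2026) give a general framework for contextual bandits with offline regression oracles. Limits of oracle-based methods are known for online learning (Hazan and Koren, 2016) and reinforcement learning (Golowich et al., 2024). Those results concern worst-case learning. We know of no earlier lower bound on the number of regression calls needed for gap-dependent regret.

Several ingredients are borrowed. Ensembles fitted to perturbed data appear in Lu and Van Roy (2017) and Kveton et al. (2019). Pooled testing goes back to Dorfman (1943). Splitting a Rademacher sum into its largest coordinates and a remainder follows Montgomery-Smith (1990). Lemma A.1 uses random sampling in the manner of Clarkson and Shor (1989). Its binary version is due to Hanneke and Yang (2015), and FRSX prove the real-valued version with $s^2$ in place of $s$. The leave-one-out step in Theorem 2.6 follows Hanneke (2016).

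## 3 Discussion

Regression is a cheap primitive for minimax regret and an expensive one for instance-dependent regret. Our tradeoff is tight up to logarithms in $T$ and $Q$, and in $A$ when $Q\le T/A$. It has the following limitations.

- The dependence of Theorem 2.1 on $s$, $\log|\mathcal F|$ and $\Delta$ is worse than that of AdaCB, and we do not claim it is optimal.
- Algorithm 1 takes $s$ and $\Delta$ as inputs. We do not know whether a parameter-free algorithm attains the same tradeoff while retaining the minimax rate.
- The lower bounds concern oracle access, and do not apply to algorithms that exploit an explicit description of the class. Proposition 2.5 uses an oracle that predicts outside $\mathcal F$.

## A Technical Tools

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded in magnitude by $b$ and with total variance at most $V$, exceeds $\sqrt{2V\lambda}+\frac23b\lambda$ with probability at most $e^{-\lambda}$.

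**Lemma A.1.** *Suppose every star with center $f_0$ and scale $\alpha$ has length at most $s$. Then for every distribution $\sigma$ on pairs and every $b>0$,*
$$\sigma\big(z:\ \exists f\in\mathcal F,\ |f-f_0|(z)>\alpha,\ \|f-f_0\|_\sigma^2\le b\big)\le \frac{4sb}{\alpha^2}.$$

**Proof.** Call the set $W$, and fix a witness $f_z$ for each $z\in W$. Draw $k=\lfloor\alpha^2/(2b)\rfloor+1$ independent points from $\sigma$. Call $i$ good if $z_i\in W$ and $\sum_{j\ne i}(f_{z_i}-f_0)^2(z_j)\le\alpha^2$. Given $z_i\in W$, this sum has mean at most $\alpha^2/2$, so $i$ is good with probability at least $1/2$. The good points form a star. Hence $k\sigma(W)/2\le s$. ∎

## B Proofs for Upper Bounds

### B.1 Proof of Theorem 2.1

There are at most $J$ epochs, $J$ levels per epoch, and $1+q$ calls per level. This is at most $Q$ calls. If $u\le1/T$, then $m\ge T$ and the claimed bound is trivial. So assume $u>1/T$.

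Fix an epoch and a level $j$ with $\mathcal D(\mathcal X_j)>0$. For the analysis, extend the epoch until the level completes. Let $\nu$ be the law of a context from $\mathcal D(\cdot\mid\mathcal X_j)$ with a uniform action. Given $\mathcal X_j$, the pairs $z_i$ are i.i.d. from $\nu$, and pool $j$ is independent of everything else used so far in the epoch.

**Step 1: The unsettled set is small.** Let $e_i=r_i-f^\star(z_i)$, and write $d=f-f^\star$. With probability at least $1-2|\mathcal F|e^{-\Lambda}=1-1/(8T)$, every $f\in\mathcal F$ satisfies
$$2\sum_ie_id(z_i)\le\tfrac12\sum_id^2(z_i)+\Lambda,\qquad m\|d\|_\nu^2\le2\sum_id^2(z_i)+2\Lambda. \tag{2}$$
The first inequality follows from Hoeffding's lemma. The second follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$.

Condition on the examples and assume (2). Optimality of $\hat f$ gives
$$\sum_i(\hat f-f^\star)^2(z_i)\le2\Lambda. \tag{3}$$
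Let $\rho^2=13w\Lambda/m$ and $\mathcal B=\{f\in\mathcal F:\|f-f^\star\|^2_\nu\le\rho^2\}$. By (2) and (3), $\mathcal B$ contains $f^\star$ and $\hat f$. It also contains every kept $\tilde f$, since
$$m\|\tilde f-f^\star\|_\nu^2\le2(6w\Lambda+4\Lambda)+2\Lambda\le13w\Lambda.$$

Define $W=\{z:\ \exists f\in\mathcal B,\ |f-f^\star|(z)>u\}$. Lemma A.1 and the choice of $m$ give
$$\nu(W)\le\frac{4s\rho^2}{u^2}\le\frac1{2g},\qquad g\rho^2\le \frac{u^2}8. \tag{4}$$
Every flagged pair lies in $W$. Since $g\ge A$,
$$\mathcal D(\mathcal X_{j+1})\le A\,\nu(W)\,\mathcal D(\mathcal X_j)\le\tfrac12\mathcal D(\mathcal X_j). \tag{5}$$

**Step 2: One probe screens $g$ pairs.** Let $Y=\{z:|\hat f-f^\star|(z)\ge\Delta/2\}$. This is a subset of $W$.

**Lemma B.1.** *Fix $Y'\subseteq Y$, and run (1) on $g$ i.i.d. pairs from $\nu$. With probability at least $g\nu(Y')/8$, the output is kept and satisfies $|\tilde f-\hat f|(z)>\Delta/8$ at some $z\in Y'$.*

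**Proof.** Consider the event that exactly one of the $g$ pairs lies in $W$, that this pair $z$ lies in $Y'$, and that its sign is that of $(f^\star-\hat f)(z)$. By (4), it has probability at least $g\nu(Y')/4$. Condition on this event. The other pairs are then i.i.d. from $\nu(\cdot\mid W^c)$, with uniform signs.

For $h=f-\hat f$, let
$$G(f)=\sum_{l}\big(2\xi_lh(z'_l)-h^2(z'_l)\big),$$
and let $G_0(f)$ be the same sum with $z$ omitted. Up to a constant, the objective (1) is $\sum_ih^2(z_i)-wG(f)$. We need two bounds on $G_0$.

- Averaging over the signs gives $\mathbb Ee^{G_0(f)/2}\le1$. Hence $G_0(f)\le2\Lambda$ for all $f\in\mathcal F$, except with probability $|\mathcal F|e^{-\Lambda}$.
- For $f\in\mathcal B$, we have $|h|\le2u$ outside $W$, and $\mathbb E[h^2\mid W^c]\le8\rho^2$. By (4), $G_0(f)$ has mean of magnitude at most $u^2$ and variance at most $9u^2$. Its centered terms are bounded by $12u$. Bernstein's inequality gives $|G_0(f)|\le14u\Lambda\le\Delta/16$ for all $f\in\mathcal B$, except with probability $2|\mathcal F|e^{-\Lambda}$.

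Both bounds hold with probability at least $1/2$. Assume they do. Comparing $\tilde f$ with $\hat f$ in (1) gives
$$\sum_i(\tilde f-\hat f)^2(z_i)\le wG(\tilde f)\le w(2\Lambda+1)\le3w\Lambda .$$
So $\tilde f$ is kept and lies in $\mathcal B$. Comparing $\tilde f$ with $f^\star$ and using (3) gives $G(\tilde f)\ge G(f^\star)-\Delta/16$.

The term for $z$ in $G(f^\star)$ is $2t-t^2\ge\Delta/2$, where $t=|f^\star-\hat f|(z)\in[\Delta/2,1]$. Therefore
$$2|\tilde f-\hat f|(z)\ge G(\tilde f)-\frac{\Delta}{16}\ge\frac\Delta2-\frac{3\Delta}{16}>\frac\Delta4 .\qquad∎$$

**Step 3: The flags generalize.** Let $N$ be the number of contexts of pool $j$ in $\mathcal X_j$, and condition on $N$. The groups are independent samples from $\nu$. Let $Y_k$ be the part of $Y$ still unflagged after $k$ probes, and put $y_k=\nu(Y_k)$.

Suppose $y_k>0$. Set $\sigma=\nu(\cdot\mid Y_k)$ and $\alpha=\Delta/8$. Let $Y'$ consist of those $z\in Y_k$ such that every $f\in\mathcal F$ with $|f-\hat f|(z)>\alpha$ has $\|f-\hat f\|_\sigma^2>\alpha^2/(8s)$. Lemma A.1, with center $\hat f$, gives $\sigma(Y')\ge1/2$.

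By Lemma B.1, with probability at least $gy_k/16$ the next output is kept and satisfies $\|\tilde f-\hat f\|_\sigma^2>\alpha^2/(8s)$. In that case
$$\sigma\big(|\tilde f-\hat f|>2u\big)\ge\frac{\alpha^2}{8s}-4u^2\ge\frac{\alpha^2}{16s}.$$
Put $\kappa=g\Delta^2/(2^{14}s)$. Then $\mathbb E[y_{k+1}\mid Y_k]\le y_k-\kappa y_k^2$, and Jensen's inequality gives
$$\mathbb Ey_{k+1}\le\mathbb Ey_k-\kappa(\mathbb Ey_k)^2 .$$
Since $y_0\le1/(2g)\le1/\kappa$, taking reciprocals yields $\mathbb Ey_k\le1/(\kappa(k+1))$.

There are $k=\lfloor N/g\rfloor$ probes, so $g(k+1)\ge N+1$. Since $N$ is binomial,
$$\mathbb E\frac1{N+1}\le\frac1{(n'+1)\mathcal D(\mathcal X_j)}.$$
If the action committed at this level is $\Delta$-suboptimal at $x$, then $(x,a)\in Y_k$ for some $a$. The expected $\mathcal D$-mass of such contexts is therefore at most
$$A\,\mathcal D(\mathcal X_j)\,\mathbb Ey_k\le\frac{2^{14}As}{\Delta^2(n'+1)}. \tag{6}$$

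**Step 4: Summing.** Exploration during the levels takes at most $J^2m$ rounds. Failures of (2) cost $O(J^2)$ in expectation. When (2) holds at every level, (5) gives $\mathcal D(\mathcal X_{J+1})\le1/T$.

Each context is independent of the commitments made before it arrives. Also $n/(n'+1)\le J+n/(gq)$. Summing (6) over levels and epochs bounds the expected number of $\Delta$-suboptimal rounds by
$$O\Big(J^2m+\frac{As}{\Delta^2}\Big(J^3+\frac{JT}{gq}\Big)\Big).$$
Finally, $m=O(gs^2\Lambda^4/\Delta^3)$ and $q\ge Q/(3J^2)$. Substituting $g$ proves the theorem. ∎

### B.2 Proof of Theorem 2.6

Use the epochs, levels and commitments of Algorithm 1, with pools of size $n'=\lfloor n/J\rfloor$. Put $k=\lceil2Js\rceil$ and $m=\lceil CkA\log(|\Pi|T)/\Delta^2\rceil$.

**Fitting.** At level $j$, collect $m$ uniform examples on $\mathcal X_j$. Let $\hat\pi$ maximize $\sum_ir_i\mathbb I\{\pi(x_i)=a_i\}$. If $\pi$ differs from $\pi^\star$ on a fraction $d$ of $\mathcal X_j$, its per-example deficit has mean at least $\Delta d/A$ and second moment at most $2d/A$. Bernstein's inequality and a union bound give
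$$\mathcal D(\hat\pi\ne\pi^\star\mid\mathcal X_j)\le\frac1{2k}$$
with probability at least $1-1/T$.

**Covering.** Continue exploring to collect $J$ fresh samples of $k$ contexts from $\mathcal X_j$. Let $\Pi_l$ be the set of policies agreeing with $\hat\pi$ on sample $l$. Each $\Pi_l$ contains $\pi^\star$ with probability at least $1/2$, independently. Some $\Pi_l$ therefore does so with probability at least $1-1/T$.

Say that a policy *covers* a context if it differs from $\hat\pi$ there. For each $l$, repeatedly request the policy in $\Pi_l$ that covers the most uncovered contexts of pool $j$ in $\mathcal X_j$, until no more can be covered. Each request is one classification call, with membership in $\Pi_l$ enforced by large costs.

In a minimal cover, every policy covers a context that no other does, so the cover gives a policy star. Each call therefore covers at least a $1/s$ fraction of what can still be covered. In total, $\ell=O(Js\log T)$ calls suffice.

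Let $\mathcal X_{j+1}$ be the part of $\mathcal X_j$ covered by the returned policies. Commit to $\hat\pi$ on the rest of $\mathcal X_j$.

**Regret.** Among $k+1$ contexts, at most $s$ can be covered by a policy that agrees with $\hat\pi$ on the other $k$. By exchangeability,
$$\mathbb E\,\mathcal D(\mathcal X_{j+1})\le\frac{Js}{k+1}\,\mathbb E\,\mathcal D(\mathcal X_j)\le\tfrac12\,\mathbb E\,\mathcal D(\mathcal X_j).$$
If $\pi^\star$ lies in some $\Pi_l$, the set of wrongly committed contexts misses pool $j$. Given $\mathcal X_j$ and $\hat\pi$, there are at most $|\Pi|^\ell$ possibilities for this set. With probability at least $1-1/T$, its mass is thus at most $(\ell\log|\Pi|+\log T)/n'$.

Epochs with $n<J$ cost $O(J)$ in total. In the others, $n/n'\le2J$, so each level costs $m+Jk+\widetilde O(s\log(2|\Pi|))$ in expectation. Summing over at most $J^2$ levels completes the proof. ∎

## C Proofs for Lower Bounds

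### C.1 Construction for Theorems 2.2 and 2.4

Fix integers $R\ge1$, $\lambda\ge1$ and $0\le K\le\lambda$. In this appendix, set
$$m=64R,\quad L=4\sqrt m,\quad \delta=\frac1{4L},\quad p=\frac{16m}{T(A-1)},\quad M=288\lambda+\lambda L^2 .$$
Define
$$\eta=\frac{672\,\lambda m^2}{AT},$$
and assume $\eta\le1/2$. Then $pL^2\le Mp\le\eta$. Since $A\le T$, also $m\le T/16$.

Let $\mathcal D$ be uniform on $\mathcal X=[T^4]$. The actions are $0,\dots,A-1$, and rewards are Bernoulli. Put $\mathcal Z=\mathcal X\times\{1,\dots,A-1\}$, and note that $M<1/p<|\mathcal Z|$. For $y\in[-L,L]^{\mathcal Z}$, define
$$f_y(x,0)=\tfrac12,\qquad f_y(z)=\tfrac38+\delta y(z)\quad(z\in\mathcal Z).$$
Call a coordinate equal to $\pm L$ a *spike*. A positive spike has reward $5/8$ and beats action 0. A coordinate in $[-1,1]$ loses to action 0 by at least $1/16$.

**Lemma C.1.** *There are a set $\Xi\subseteq\{\pm1\}^{\mathcal Z}$ and an integer $k$, with $\log|\Xi|$ and $k$ both $O(\lambda+\log T)$, such that:*

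1. *$\Xi$ meets every halfspace containing at least a $2^{-1440\lambda}$ fraction of the cube;*
2. *there are no distinct $z_1,\dots,z_k$ and distinct $\xi_1,\dots,\xi_k\in\Xi$ with $\xi_i(z_j)=\xi_k(z_j)$ for all $j<i$.*

**Proof.** Write $\zeta=|\mathcal Z|\le T^5$. Draw $N=((\zeta+1)^2+2)\,2^{1440\lambda}$ independent uniform sign vectors. By Sauer's lemma, halfspaces cut out at most $2^{(\zeta+1)^2}$ subsets of the cube. The first property therefore fails with probability at most $e^{-2}$. The second fails with probability at most $(N\zeta)^k2^{-(k-1)(k-2)/2}$, which is below $1/4$ for $k=\lceil2\log_2(N\zeta)\rceil+4$. ∎

Fix such a $\Xi$. Let $\mathcal F^-$ consist of the flat function $f_0$ and every $f_y$ for which $y$ is obtained from a member of $\Xi$ by overwriting at most $K$ coordinates with spikes.

Draw a hidden vector $v$ with independent coordinates. Each coordinate has a uniform sign and, independently, has magnitude $L$ with probability $p$ and magnitude 1 otherwise. The class is
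$$\mathcal F_v=\mathcal F^-\cup\{f_v\}.$$
Every member has gap $1/16$, and $\log|\mathcal F_v|=O(\lambda+(K+1)\log T)$.

Fix a deterministic exact oracle $\mathsf O^-$ for $\mathcal F^-$. Let $\mathsf O_v$ give the same answer unless $f_v$ has strictly smaller loss. In that case it returns $f_v$, and we say that the query *exposes* $v$. This is an exact oracle for $\mathcal F_v$.

### C.2 No Convex Query Is Likely to Expose the Hidden Function

**Lemma C.2.** *For every $c\in\mathbb R^{\mathcal Z}$ there is $\xi\in\Xi$ with the following property. With probability at least $1-3e^{-\lambda}-\eta^{K+1}$, some set $I$ of at most $K$ spikes of $v$ satisfies*
$$\sum_{z\notin I}c_z\big(\xi(z)-v(z)\big)\ge0. \tag{7}$$

**Proof.** The law of $v$ and property 1 of $\Xi$ are invariant under permutations and sign changes of coordinates. So assume $c_1\ge c_2\ge\dots\ge0$. Put $h=288\lambda$ and $\sigma^2=\sum_{j>h}c_j^2$.

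Let $I$ be the set of spikes among the first $M$ coordinates. Then $\mathbb P(|I|>K)\le(Mp)^{K+1}\le\eta^{K+1}$. Each of the next three statements fails with probability at most $e^{-\lambda}$.

- At least $h/4$ of $v_1,\dots,v_h$ are negative. This follows from Hoeffding's inequality.
- $\sum_{h<j\le M,\ j\notin I}c_jv_j\le\sigma\sqrt{2\lambda}$. This follows from Hoeffding's inequality, conditionally on $I$.
- $\sum_{j>M}c_jv_j\le3\sigma\sqrt\lambda$. For $j>M$ we have $c_j^2\le\sigma^2/(\lambda L^2)$, so the terms are bounded by $\sigma/\sqrt\lambda$. Their total variance is at most $(1+pL^2)\sigma^2\le2\sigma^2$, and Bernstein's inequality applies.

Assume all three statements and $|I|\le K$. In particular,
$$\sum_{j>h,\ j\notin I}c_jv_j\le5\sigma\sqrt\lambda. \tag{8}$$
For every $\tau$, the set
$$E_\tau=\Big\{\xi:\ \xi_1=\dots=\xi_h=1,\ \sum_{j>h}c_j\xi_j\ge\tau\Big\}$$
is cut out by a halfspace, obtained by giving the first $h$ coordinates sufficiently large weights.

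*Case 1: $\sigma\le24\sqrt\lambda\,c_h$.* The set $E_0$ has density at least $2^{-h-1}$, so we may choose $\xi\in\Xi\cap E_0$. The first $h$ coordinates contribute at least $2c_h(h/4-K)$ to (7). Also $\sum_{j>h,\,j\notin I}c_j\xi_j\ge-Kc_h$. By (8), the sum in (7) is at least
$$(144\lambda-3K-120\lambda)\,c_h\ge0.$$

*Case 2: $\sigma>24\sqrt\lambda\,c_h$.* Now $c_j^2\le\sigma^2/(2h)$ for all $j>h$. Greedily partition these coordinates into $h$ blocks, each with squared norm at least $\sigma^2/(2h)$.

The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the sum is at least half its standard deviation with probability at least $3/32$. This happens in all blocks with probability at least $2^{-4h}$, and the total is then at least $\sigma\sqrt{h/8}=6\sigma\sqrt\lambda$.

Thus $E_{6\sigma\sqrt\lambda}$ has density at least $2^{-5h}=2^{-1440\lambda}$, and it contains some $\xi\in\Xi$. The first $h$ coordinates contribute nonnegatively to (7). By (8), the remaining coordinates contribute at least
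$$6\sigma\sqrt\lambda-Kc_h-5\sigma\sqrt\lambda\ge0.\qquad∎$$

**Corollary C.3.** *A convex query chosen independently of $v$ exposes $v$ with probability at most $3e^{-\lambda}+\eta^{K+1}$.*

**Proof.** Up to a constant, the loss of $f_y$ is $\sum_z\phi_z(y(z))$ with each $\phi_z$ convex. Let $t\mapsto b_z-c_zt$ be the line agreeing with $\phi_z$ at $t=\pm1$. By convexity, $\phi_z$ lies on or above this line for $|t|\ge1$.

Apply Lemma C.2. Let $y$ equal $v$ on $I$ and $\xi$ elsewhere, so that $f_y\in\mathcal F^-$. The loss of $f_v$ minus the loss of $f_y$ is at least the left side of (7), which is nonnegative. ∎

**Remark C.4.** For $K=0$, the corollary also holds for oracles over the convex hulls. A minimizer over $\mathrm{conv}(\mathcal F^-)$ has a subgradient $-c$ certifying its optimality. If (7) holds for this $c$, the same subgradient certifies optimality over $\mathrm{conv}(\mathcal F_v)$. Section C.3 then applies unchanged.

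### C.3 From Hiding to Regret

**Lemma C.5.** *Suppose $Q(3e^{-\lambda}+\eta^{K+1})\le1/8$. Then every learner making at most $Q$ calls has expected regret greater than $R$ for some $v$ and some $f^\star\in\{f_0,f_v\}$.*

**Proof.** Suppose not. Draw $v$ at random. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the interaction with oracle $\mathsf O_v$ when $f^\star=f_0$ and $f^\star=f_v$, respectively. Define $\mathbb P_0^-$ and $\mathbb P_1^-$ in the same way with oracle $\mathsf O^-$.

Let $N$ count the rounds with $a_t\ne0$. Let $V$ count the rounds whose context has a positive spike of $v$. Define
$$\mathcal G=\{\text{no query exposes }v,\ \ N<m,\ \ V\ge2m\}.$$
The two oracles agree until an exposure, so $\mathbb P_i(\mathcal G)=\mathbb P_i^-(\mathcal G)$ for $i=0,1$.

*The event is likely under $f_0$.* We bound the three ways it can fail.

- Under $\mathbb P_0^-$, the interaction is independent of $v$. By Corollary C.3, an exposure has probability at most $1/8$ under $\mathbb P_0^-$, and hence also under $\mathbb P_0$.
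- Each nonzero action costs $1/8$, so $\mathbb P_0(N\ge m)\le8R/m=1/8$.
- We have $\mathbb EV\ge T(1-e^{-8m/T})\ge4m$. The indicators for two different rounds have covariance at most $T^{-4}$, so $\mathrm{Var}(V)\le\mathbb EV+1$. Chebyshev's inequality gives $\mathbb P_0(V<2m)\le1/8$.

Therefore $\mathbb P_0^-(\mathcal G)\ge5/8$.

*The event is unlikely under $f_v$.* On $\mathcal G$, the learner plays action 0 in at least $m$ rounds that have a positive spike. Its regret is then at least $m/8=8R$. Therefore $\mathbb P_1^-(\mathcal G)\le1/8$.

*The two laws are close.* The event $\mathcal G$ is determined by $v$, the contexts, the learner's randomness, and the interaction stopped at the $m$-th nonzero action. For $\mu\in[1/8,5/8]$,
$$\mathrm{KL}\big(\mathrm{Ber}(3/8)\,\|\,\mathrm{Ber}(\mu)\big)\le\frac{(\mu-3/8)^2}{\mu(1-\mu)}\le10(\mu-3/8)^2 .$$
Under $\mathbb P_0^-$, the chosen pairs are independent of $v$, and $\mathbb Ev(z)^2\le2$. By the chain rule, the divergence between the stopped laws is at most $20m\delta^2=20/256$. Pinsker's inequality gives $\mathbb P_0^-(\mathcal G)-\mathbb P_1^-(\mathcal G)<1/4$, a contradiction. ∎

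### C.4 Proof of Theorem 2.2

Take $K=0$ and $\lambda=\lceil\log(48Q)\rceil$. Let $R$ be the largest integer for which $\eta\le1/(16Q)$. If $R=0$, the claim is trivial for small enough $c$. Otherwise $Q\le T^2$, so $\lambda=O(\log T)$, and Lemma C.5 gives the regret bound. Every function in $\mathcal F^-$ has greedy action 0 everywhere, so $|\Pi|\le2$.

It remains to bound the eluder dimension. Consider an eluder sequence with center $f_y$ and scale $\delta t$. Its points are distinct, and so are its witnesses. Delete the at most two entries witnessed by $f_0$ or $f_v$. The remaining witnesses are $f_\xi$ with $\xi\in\Xi$. Classify the remaining points by $|y(z)|$.

- If $y(z)=0$, every witness deviates by exactly $\delta$ at $z$. There is at most one such point.
- If $|y(z)|=L$, every witness deviates by $(L\pm1)\delta$ at $z$. Since $2(L-1)^2>(L+1)^2$, there are at most two such points.
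- If some point has $|y(z)|=1$, then $t<2$. Each witness must then agree exactly with $y$ at all earlier points of this kind. By property 2 of Lemma C.1, there are fewer than $k$ such points.

The sequence therefore has length $O(\log T)$. ∎

### C.5 Proof of Theorem 2.4

Take $K=\lambda=\lceil\log(48Q)\rceil$. Let $R$ be the largest integer for which $\eta\le1/e$. As before, we may assume $R\ge1$, which implies $K\le T^2$. Lemma C.5 proves part 2.

For part 1, let $\pi_v$ be the greedy policy of $f_v$, and let $S=\{x:\pi_v(x)\ne0\}$. Play action 0 outside $S$. Follow $\pi_v$ on the first $\lceil C\log T\rceil$ visits to $S$. Afterwards, follow $\pi_v$ if the average reward on those visits exceeded $1/2$, and play 0 otherwise.

If $f^\star=f_v$, these rewards have mean $5/8$. If $f^\star\in\mathcal F^-$, then with probability at least $1-KT/T^4\ge1-1/T$, no context carrying a spike of $f^\star$ ever appears. On that event, action 0 is always optimal and the tested rewards have mean at most $7/16$. In both cases, Hoeffding's inequality gives expected regret $O(\log T)$.

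Finally, use one classification call to find the policy with the most nonzero actions. If it has more than $K$, it is $\pi_v$, and we run the strategy above. Otherwise, always playing 0 has expected regret at most 1. ∎

### C.6 Proof of Propositions 2.3 and 2.5

Let $\mathcal D$ be uniform on $[n]$, with actions $\{0,1\}$ and Bernoulli rewards. Put $f_0(x,0)=1/2$ and $f_0(x,1)=3/8$. Obtain $f_j$ from $f_0$ by adding $1/4$ at $(j,1)$.

**Construction for Proposition 2.3.** Take $n=\lceil32(3Q+\sqrt T)\rceil$. Let $\mathcal F^-$ contain the functions obtained from $f_0$ by adding $1/16$ to action 1 on at most four contexts. The candidate classes are $\mathcal F^-$ and $\mathcal F^-\cup\{f_j\}$, with ties broken in favor of $\mathcal F^-$ as in Section C.1.

Each class has at most two policies. Any two of its members can differ by more than $1/16$ only at $(j,1)$. Both disagreement coefficients are therefore at most 1.

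Given a query, let $c_x$ be the decrease in loss from adding $1/16$ at $(x,1)$. By convexity, $f_j$ decreases the loss by at most $4c_j$. If $j$ is not among the three contexts with the largest $c_x$, then raising those three together with $j$ does at least as well. So each query exposes at most three indices $j$.

**Construction for Proposition 2.5.** Take $n=\lceil32\sqrt T\rceil$ and the classes $\{f_0,f_j\}$. For all of them, use the exponentially weighted average forecaster over $\{f_0,\dots,f_n\}$ with learning rate $1/2$. Its square loss regret is at most $2\log(n+1)$ on every sequence with labels in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). This oracle does not depend on $j$, so no query exposes any index.

**Regret.** In either construction, consider the reference run with $f^\star=f_0$ and the oracle that does not depend on $j$. If its expected regret exceeds $\sqrt T/8$, we are done. Otherwise, action 1 is played at most $\sqrt T$ times in expectation.

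Say that $j$ is *touched* when a query exposes it or action 1 is played at $j$. The expected number of touched indices is at most $n/32$. Some $j$ is therefore touched with probability at most $1/32$.

Until $j$ is touched, the run with $f^\star=f_j$ coincides with the reference run. The expected number of visits to $j$ before the round of the first touch is at least $\frac{31}{32}\cdot\frac Tn-1$. Each such visit costs $1/8$ under $f_j$. Substituting the two values of $n$ proves both propositions. ∎
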